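\documentclass[runningheads,a4paper,envcountsame,envcountsect]{llncs}
\usepackage{amsmath,amssymb,booktabs,enumerate}
\let\saveendproof=\endproof
\def\endproof{\qed\saveendproof}
\newtheorem{obs}[theorem]{Observation}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\eps}{\varepsilon}

\title{Complete cutting plane theorems\\ for functions with few pieces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Complete cutting plane theorems}
\institute{}

\begin{document}
\maketitle

\begin{abstract}
We determine all continuous piecewise linear extreme functions with at most
seven pieces in the single-row Gomory--Johnson model. This includes a converse
to a computer-proved theorem of K\"oppe and Zhou. We also show that the
continuous extreme functions with at most $n$ pieces form a semialgebraic set
if and only if $n\le 9$.
\end{abstract}

\section{Introduction}

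The extreme functions of the Gomory--Johnson model have mostly been collected
one family at a time. A shape is chosen, parameters are attached to it, and
inequalities on the parameters are shown to imply extremality. K\"oppe and
Zhou~\cite{KZ} taught a computer to do much of this work. Their program divides
the parameter space into semialgebraic cells and supplies one proof per cell.
In this way they obtained a new three-slope family with six pieces,
\texttt{kzh\_3\_slope\_param\_extreme\_1}.

Here we consider whether the collection can be finished. \emph{If only the
number of pieces is prescribed, do finitely many theorems of this kind describe
all extreme functions, and if so, which theorems?}

The closest earlier work fixes more of the shape. Richard, Li and
Miller~\cite{RLM} and Dey, Richard, Li and Miller~\cite{DRLM} studied the
four-piece $\mathrm{CPL}_2$ functions. Miller, Li and Richard~\cite{MLR}
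analyzed the $\mathrm{CPL}_3^=$ functions, which have six pieces, are linear on
$[0,f]$, and have four pieces of equal length. That analysis was checked and
corrected in~\cite{KZ}. Computer search~\cite{KZsearch} gives complete lists on
small grids. In the other direction, the family \texttt{bhk\_irrational} of
Basu, Hildebrand and K\"oppe~\cite{BHK} shows that, with enough pieces,
extremality can depend on arithmetic properties of the parameters.

We prove the following for continuous functions with arbitrary real
breakpoints. None of the proofs uses a computer.
\begin{itemize}
\item Among the functions that are linear on $[0,f]$, convex on
$[f,\frac{1+f}2]$, and have six \emph{or more} pieces, the K\"oppe--Zhou
functions are the only extreme ones (Theorem~\ref{th:converse}).
\item Without any assumption on the shape, the extreme functions with at most
seven pieces are the Gomory mixed-integer function, nine explicit families, and
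their reflections (Theorem~\ref{th:list}). The K\"oppe--Zhou family is one of
the nine.
\item A description by finitely many polynomial equations and inequalities
exists for up to nine pieces, and not for ten or more
(Theorem~\ref{th:threshold}). We do not write this description out for eight
pieces.
\end{itemize}
One of the nine families has four slopes on six pieces, whereas Chen's
four-slope family~\cite{Chen} uses ten. In the appendix we extend it to extreme
functions with $n+1$ slopes on $2n$ pieces, which is best possible.

\section{The Gomory--Johnson model}

Fix $f\in(0,1)$ and put $T=1+f$. A function $\pi\colon\R\to\R_+$ is
\emph{valid} if $\sum_r\pi(r)y(r)\ge1$ for every finitely supported
$y\colon\R\to\Z_+$ with $\sum_r r\,y(r)\equiv f\pmod 1$. A valid function is
\emph{minimal} if no other valid function lies below it, and \emph{extreme} if
it is not the average of two distinct valid functions. We use three standard
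facts \cite{GJ72,GJ03,survey}.
\begin{enumerate}[(i)]
\item A function $\pi\ge0$ is minimal if and only if $\pi(0)=0$ and $\pi$ is
periodic modulo~$1$, subadditive, and symmetric: $\pi(x)+\pi(f-x)=1$.
\item Extreme functions are minimal. If a minimal function is the average of
two valid functions, then both are minimal.
\item (Interval Lemma.) Let $U,W$ be nondegenerate intervals. If $\rho$ is
continuous and $\rho(x)+\rho(y)=\rho(x+y)$ on $U\times W$, then $\rho$ is
affine on $U$, $W$ and $U+W$, with a common slope.
\end{enumerate}

From now on, ``piecewise linear'' includes continuity. For such functions,
extreme functions and facets coincide \cite[Theorem~1.2]{KZfacets}. A
\emph{piece} is a maximal interval on which $\pi$ is affine, and pieces are
counted modulo~$1$. A breakpoint is \emph{convex} if the slope increases there,
and \emph{concave} if it decreases. All other points are \emph{regular}.

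Let $\pi$ be minimal and piecewise linear, with slopes $s^-$ and $s^+$ to the
left and right of~$0$. By subadditivity all slopes lie in $[s^-,s^+]$. We call
$s^\pm$, and the pieces with these slopes, \emph{outer}; the others are
\emph{intermediate}. The \emph{mirror} map $x\mapsto x^*=f-x\pmod 1$ preserves
slopes and exchanges convex and concave breakpoints. Thus $0$ is convex, $f$ is
concave, and $f/2$ and $T/2$ are regular. The pieces containing the last two
points are the \emph{middle pieces}. The numbers $i$ and $j$ of pieces in
$[0,f]$ and $[f,1]$ are therefore odd, and the total is even. We call $(i,j)$
the \emph{type} of~$\pi$. The \emph{reflection} $\pi(-x)$ is minimal for $1-f$,
has type $(j,i)$, and is extreme exactly when $\pi$ is.

As in~\cite{RLM}, it is convenient to pass to a superadditive function. Put
$\Phi(x)=(s^+x-\pi(x))/(s^+-s^-)$. The slope of $\Phi$ on a piece is the
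\emph{weight} of that piece. Weights lie in $[0,1]$, outer pieces have weight
$0$ or~$1$, and the weight drops exactly at the convex breakpoints of~$\pi$.
Lengths and weights determine $\pi$ through
\begin{equation}\label{eq:pi}
\pi(x)=\frac{x\,\Phi(1)-\Phi(x)}{f\,\Phi(1)-\Phi(f)}.
\end{equation}

\begin{obs}\label{ob:length}
No piece of weight $0$ is longer than the first piece of $[0,1]$, and no piece
of weight $1$ is longer than the last.
\end{obs}
Indeed, a piece of slope $s^+$ and length $L$ gives $\pi(L)\ge s^+L$, which
forces slope $s^+$ on $[0,L]$. The second claim follows by reflection.

\section{Cutting-plane theorems with few pieces}

We start from the following result.

\begin{theorem}[K\"oppe--Zhou {\cite[Section~8]{KZ}}]\label{th:KZ}
Suppose that $a>0$, $0\le b\le f$ and $3f+4a-b\le1$. Put
$v=\frac{f^2+fa-3fb-3ab+b}{f^2+f-3bf}$. Then the periodic function that
interpolates the values $0,1,v,\frac{f-b}{2f},\frac{f+b}{2f},1-v,0$ at the
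points $0,f,f+a,\frac{T-b}2,\frac{T+b}2,1-a,1$ is extreme.
\end{theorem}

To compare it with other theorems, we use three shapes. The pieces of $[0,1]$
are listed from left to right, and the bar marks~$f$. All lengths are positive
and add up to~$1$.
\[
\begin{array}{c@{\qquad}l@{\qquad}l}
\toprule
\text{shape}&\text{lengths}&\text{weights}\\
\midrule
\mathrm A& f\mid a,b,a & 0\mid 1,\mu,1\\
\mathrm B& f\mid a,\ell,b,\ell,a & 0\mid 1,\lambda,\mu,\lambda,1\\
\mathrm C& u,k,u\mid a,b,a & 0,1,0\mid 1,\mu,1\\
\bottomrule
\end{array}
\]
We always write $p=f+a$, and $M$ for the middle piece of $[f,1]$. In shape~B we
also put $q=p+\ell$ and $r=q+b$. Then $q+r=T$, and the three inner pieces are
$I=[p,q]$, $M=[q,r]$ and $I^*=[r,r+\ell]$.

\begin{obs}\label{ob:KZ}
For $0<b<f$, the function of Theorem~\ref{th:KZ} has shape~B with
$\lambda=a/(p-b)$ and $\mu=0$. The hypothesis $3f+4a-b\le1$ is equivalent to
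$p\le\ell+b$.
\end{obs}
To see this, note that these weights give $\Phi(x)=\lambda(x-b)$ on $I$ and
$\Phi(1)=\lambda(T-3b)$, and substitute in~\eqref{eq:pi}. In the boundary cases
$b=0$ and $b=f$, only four pieces remain.

\section{Structure of extremality proofs}

The first tool is the subadditivity test of Gomory and Johnson~\cite{GJ03}. We
include a proof of the form that we need.

\begin{lemma}\label{le:min}
Let $g\ne0$ be periodic and piecewise linear, with $g(x)+g(f-x)=g(f)$ for
all~$x$. If $g(c+c')\le g(c)+g(c')$ for all convex breakpoints
$c,c'\in(0,1)$, then $g(f)>0$ and $g/g(f)$ is minimal.
\end{lemma}
\begin{proof}
Note that $g(0)=0$. Minimize $g(x)+g(y)+g(z)$ subject to $x+y+z\equiv f$, and
choose a minimizer in which as many entries as possible are convex breakpoints.
Suppose that neither $x$ nor $y$ is one. Then $h\mapsto g(x+h)+g(y-h)$ is
concave on an interval around~$0$ that extends until one argument meets a
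convex breakpoint. Having an interior minimum, it is constant there, contrary
to our choice. So two entries are convex breakpoints $c,c'$, and the minimum is
$g(c)+g(c')-g(c+c')+g(f)\ge g(f)$. Thus $g$ is subadditive. Being bounded, it
is nonnegative, and $g(f)\ge\max g>0$.
\end{proof}
For a function given by~\eqref{eq:pi}, the inequalities to check are
$\Phi(c+c')\ge\Phi(c)+\Phi(c')$. With six pieces there are only three.

For the rest of this section, $\pi$ is minimal and piecewise linear. A triple
$(x,y,z)$ is \emph{tight} if $x+y+z\equiv f$ and $\pi(x)+\pi(y)+\pi(z)=1$. By
symmetry, the last equation says that $\pi(x)+\pi(y)=\pi(x+y)$. Moving two
entries in opposite directions cannot decrease the sum, which gives the
following.

\begin{obs}\label{ob:first}
If a tight triple has a regular entry of slope $t$, then every entry $y$
satisfies $\pi'_-(y)\le t\le\pi'_+(y)$. In particular, all regular entries have
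slope~$t$, and no entry is a concave breakpoint.
\end{obs}

The next definitions, and Lemmas \ref{le:non} and~\ref{le:ext}, are a pointwise
version of the covered intervals and equivariant perturbations
of~\cite{BHK,HKZ}.

Take a tight triple of regular points, lying in pieces $P_1,P_2,P_3$. All
triples of interior points of these pieces with the same real sum are then
tight. They form a \emph{face}, and their entries are \emph{directly covered}.
Every regular point $x$ of an outer piece is directly covered, by
$(x,h,f-x-h)$ with a small $h$ of suitable sign.

A breakpoint $c$ is a \emph{pivot} for the slope $t$ if
$\pi'_-(c)<t<\pi'_+(c)$. A \emph{link} is a tight triple $(x,y,c)$ in which $x$
and $y$ are regular and $c$ is a pivot for their slope. We view it as an edge
$xy$ with label $c$ in a graph on the regular points modulo~$1$. For example, a
point $x$ of intermediate slope is joined to $x^*$ with label~$0$. A point is
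\emph{covered} by a face if its component contains an entry of that face.

Let $\Gamma\subset\R$ be the group generated by the breakpoints. Call $x$
\emph{generic} if $2x\notin\Gamma$. All but countably many points are generic,
and neighbors of generic points are generic.

\begin{obs}\label{ob:link}
If $x$ is generic and not directly covered, then every tight triple containing
$x$ is a link, up to order.
\end{obs}
Indeed, exactly one of the other two entries is a breakpoint. If it were not a
pivot, it would bound a piece with the slope of~$x$. We could then move it into
that piece and adjust the third entry, covering $x$ directly.

\begin{lemma}\label{le:non}
If some generic point is not covered and has a finite component, then $\pi$ is
not extreme.
\end{lemma}
\begin{proof}
Let $K$ be that component. A closed walk of odd length at $x$ would give
$2x\in\Gamma$. So there is $\sigma\colon K\to\{\pm1\}$ with opposite signs on
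neighbors. For small $\theta>0$, let $\tilde\pi$ be the periodic extension of
$\sum_{y\in K}\sigma(y)\max\{0,\theta-|x-y|\}$.

By Observation~\ref{ob:link}, the tight triples that meet $K$ are finitely many
links $(x,y,c)$ with $x,y\in K$. Since $c$ is a pivot, the only tight triples
near such a link are those of the form $(x+h,y-h,c)$. By compactness, if
$\theta$ is small, every tight triple that meets the support of $\tilde\pi$ has
this form. Hence $\tilde\pi$ sums to zero on every tight triple. As
$\tilde\pi(0)=0$, this includes $\tilde\pi(x)+\tilde\pi(f-x)=0$.

The sums of $\pi$ and of $\tilde\pi$ over a triple are affine on the cells of a
finite subdivision of the torus $x+y+z\equiv f$. At each vertex, either the
first sum exceeds~$1$ or the second vanishes. So $\pi\pm\eps\tilde\pi$ are
symmetric and subadditive for small $\eps>0$. Being bounded, they are
nonnegative, and hence minimal.
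\end{proof}

Let $V$ be the space of Lipschitz functions $\rho\colon\R\to\R$ that are
constant on each outer piece and satisfy $\rho(x)+\rho(y)=\rho(x+y)$ whenever
$\pi$ does. Such functions satisfy $\rho(0)=0$, $\rho(x+1)=\rho(x)+\rho(1)$ and
$\rho(x)+\rho(f-x)=\rho(f)$.

\begin{lemma}\label{le:ext}
\begin{enumerate}[(a)]
\item Every $\rho\in V$ is affine near each covered point. If one face covers
all generic points of a piece, then $\rho$ is affine on that piece.
\item If $\pi$ is the average of valid functions $\pi_1,\pi_2$, then
$\pi_1(x)=\alpha x+\beta\pi(x)+\rho(x)$ for some $\alpha,\beta\in\R$ and
$\rho\in V$. If $V=\{0\}$, then $\pi$ is extreme.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) By the Interval Lemma, $\rho$ is affine near the entries of a face. Its
slope is the same throughout the face, because the face is connected. Along a
link, $\rho(x+h)+\rho(y-h)$ is constant for small~$h$, so affinity and slope
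pass to neighbors. Finally, a Lipschitz function whose derivative is constant
almost everywhere on an interval is affine there.

(b) Both $\pi_i$ are minimal, so they inherit every additivity relation
of~$\pi$. Subadditivity and $0\le\pi_1\le2\pi$ make $\pi_1$ Lipschitz. Inside a
piece of slope $s^+$ we have $\pi_1(x+h)-\pi_1(x)=\pi_1(h)$ for small $h>0$.
So $\pi_1'$ takes a single value $\sigma^+$ on all such pieces. Likewise it
takes a single value $\sigma^-$ on the pieces of slope~$s^-$. Choosing
$\alpha+\beta s^\pm=\sigma^\pm$ gives $\rho\in V$. If $\rho=0$, then
$\pi_1(1)=0$ and $\pi_1(f)=1$ give $\pi_1=\pi$.
\end{proof}

Observation~\ref{ob:first} leaves very few possibilities for faces and links.
The next two lemmas exploit this.

\begin{lemma}\label{le:tri}
Let $(x_1,x_2,x_3)$ belong to a face whose pieces $[\alpha_i,\beta_i]$ all have
concave right endpoints. Then $\delta=\sum_i(x_i-\alpha_i)$ is at most the
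length of each of these pieces. The face is thus the triangle
$\{(\alpha_i+h_i)_i: h_i>0,\ \sum_i h_i=\delta\}$, which we call the triangle
with \emph{corner} $(\alpha_1,\alpha_2,\alpha_3)$ and \emph{size}~$\delta$.
\end{lemma}
\begin{proof}
Suppose, say, that $\delta>\beta_1-\alpha_1$. Move along the segment from
$(x_1,x_2,x_3)$ to $(\alpha_1+\delta,\alpha_2,\alpha_3)$. The first entry
reaches $\beta_1$ while the others are still regular. This contradicts
Observation~\ref{ob:first}.
\end{proof}

\begin{lemma}\label{le:mid}
Let $P=[m,m+L]\subset(0,1)$ be a middle piece of intermediate slope $t$, with
$m$ convex. Put $\bar x=2m+L-x$ and $Z=\{w\in(0,L):\pi(w)=tw\}$.
\begin{enumerate}[(a)]
\item The tight triples whose first two entries are interior to $P$ are,
modulo~$1$, the triples $(x,\overline{x+w},w)$ with $w\in Z\cup\{0\}$ and with
$x,x+w$ interior to~$P$.
\item Each $w\in Z$ is a pivot for $t$ or lies in a closed piece of slope~$t$.
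If $w,w'\in Z$ and $w+w'<L$, then $w+w'\in Z$.
\item There is a face in $P^3$ if and only if $Z\cap P\ne\emptyset$, that is,
$m<L$ and $\pi(x)=tx$ on~$P$. This face is unique. Its entries fill $(m,L)$,
and their mirror images fill $(2m,m+L)$. These two intervals contain all
generic points of $P$ if and only if $L\ge2m$.
\item If this face covers all generic points of $P$, then every $\rho\in V$ is
a multiple of $x$ on~$P$.
\end{enumerate}
\end{lemma}
\begin{proof}
(a) For a triple $(x,y,z)$ with sum $\equiv f$, put $w=\bar y-x$. Then
$w\equiv z$ and $|w|<L$, and tightness means $\pi(w)=tw$. If this held with
$w<0$, then $(m+L,\overline{m+L+w},w)$ would be tight too. But $m+L$ is concave
and the second entry is regular.

(b) For $w\in[0,L]$ we have $\pi(w)\ge\pi(m+w)-\pi(m)=tw$. So each $w\in Z$
satisfies $\pi'_-(w)\le t\le\pi'_+(w)$. The second claim follows from the same
inequality and subadditivity.

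(c) This is the case of (a) in which $w$ is interior to~$P$.

(d) The function $\rho$ is affine on $P$ and additive for some
$x,w,x+w\in P$.
\end{proof}
By (a), the links inside $P$ generate the mirror map and the translations by
the pivots in~$Z$, applied as long as the point stays in~$P$.

\section{A converse to an old theorem}

The next theorem contains a proof by hand of the six-piece case of
Theorem~\ref{th:KZ}. It also shows that neither the parameter range nor the
function values can be changed, and that further pieces cannot be inserted, as
long as convexity is kept.

\begin{theorem}\label{th:converse}
A piecewise linear function with at least six pieces that is linear on $[0,f]$
and convex on $[f,T/2]$ is extreme if and only if it has shape~B with
\[
\lambda=\frac a{p-b},\qquad \mu=0,\qquad b<f,\qquad p\le\ell+b .
\]
\end{theorem}
\begin{proof}
Let $\pi$ be extreme. Its convex breakpoints in $(0,1)$ all lie in $(f,T/2)$,
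and no slope of $\pi$ lies strictly between the two slopes at one of them. So
$0$ is the only pivot. By Lemma~\ref{le:non}, for every generic $x$, either $x$
or $x^*$ is directly covered.

Consider a piece $J=[\alpha,\beta]$ with $f<\alpha<\beta<T/2$. It shares its
slope only with $J^*=T-J$, both of whose endpoints are concave. A triple in a
face cannot have two entries in $J^*$. Otherwise we could move them in opposite
directions until one reaches an endpoint, contradicting
Observation~\ref{ob:first}. So a triple of this slope has two entries
$x,y\in J$ and a third entry $z\in J\cup J^*$. Its sum lies in $(f,T+1)$ and
hence equals~$T$. If $z\in J^*$, increase $x$ and decrease $z$ until
$x+y=\beta$. Then $x$ is regular and $z$ is concave, again a contradiction.

So the only possible face of this slope is the one in $J^3$ with sum~$T$. It
must contain every generic point of $J$ as an entry, which means
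\begin{equation}\label{eq:cover}
2\alpha+\beta\le T\le\alpha+2\beta .
\end{equation}
In particular $\alpha<T/3<\beta$, so there is just one such piece. Thus $\pi$
has shape~B with $J=I$, and \eqref{eq:cover} reads $p\le\ell+b$ and $b\le p$.

As $b<q$, Lemma~\ref{le:mid}(c) shows that $M$ would not be covered if it were
intermediate. Since $\mu<\lambda$, this gives $\mu=0$. Write
$\Phi(x)=\lambda x-\kappa$ on~$I$. Tightness of $(T/3,T/3,T/3)$ gives
\[
\lambda T-3\kappa=\Phi(T)=\Phi(q)+\Phi(r)=2(\lambda q-\kappa),
\]
so $\kappa=\lambda b$. Hence $a=\Phi(p)=\lambda(p-b)$, and $\lambda<1$ gives
$b<f$.

Conversely, assume the stated conditions. Then \eqref{eq:cover} holds for~$I$.
We have $\Phi(x)=\lambda(x-b)$ on $I$, $\Phi(x)=\lambda(x-2b)$ on $I^*$, and
$\Phi(x)\ge\lambda(x-2b)$ on $[p,r]$. On $[1,T]$ we have $\Phi=2\Phi(q)$. The
convex breakpoints in $(0,1)$ are $p$ and~$q$. Since $2p\in[p,r]$,
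$p+q\in I^*$ and $2q\in[1,T]$, the three inequalities of Lemma~\ref{le:min}
hold, the last two with equality. So $\pi$ is minimal.

The triples in $I^3$ with sum $T$ are tight, and by~\eqref{eq:cover} they cover
the interior of~$I$. Any $\rho\in V$ therefore vanishes on $[0,p]$, has one
slope $\gamma$ on $I$ and $I^*$, and is constant on~$M$. Now
$0=\rho(p)=\rho(p+q)-\rho(q)=\gamma(p-b)$. So $V=\{0\}$.
\end{proof}

\section{All extreme functions with at most seven pieces}

\begin{theorem}\label{th:list}
A piecewise linear function with at most seven pieces is extreme if and only
if it is the Gomory mixed-integer function (type $(1,1)$), or it or its
reflection is given by~\eqref{eq:pi} and a row of the following table. The
letter in each label is the shape, and $p=f+a$.
\[
\renewcommand{\arraystretch}{1.35}
\begin{array}{l@{\quad}c@{\quad}c@{\quad}l}
\toprule
&\lambda&\mu&\text{conditions}\\
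\midrule
\mathrm{A1}&&0&b\le f\\
\mathrm{A2}&&\frac ap&b\ge2p\\
\mathrm{B1}&\frac a{p-b}&0&b<f,\ \ p\le\ell+b\\
\mathrm{B2}&0&1&(b<a,\ 2\ell\le f)\ \text{ or }\ (b=a,\ \ell\le f)\\
\mathrm{B3}&0&\frac a{a+\ell}&2\ell\le f,\ \ b\ge2(a+\ell)\\
\mathrm{B4}&1-\frac f{\min\{\ell,p\}}&1&\ell>f,\ \ b\le a,\ \text{ and}\\
&&&(b=a\ \text{ or }\ \ell+b=p\ \text{ or }\ \ell\ge2p)\\
\mathrm{B5}&\frac ap&\frac{a+\lambda\ell}{a+\ell}&\ell\ge2p,\ \ b\ge2(a+\ell)\\
\mathrm{C1}&&0&k\le a,\ \ b\le u\\
\mathrm{C2}&&\frac{k+a}p&(k<a,\ b\ge2p)\ \text{ or }\ (k=a,\ b\ge\frac32p)\\
\bottomrule
\end{array}
\]
\end{theorem}

\begin{remark}
Sufficiency was known for several rows. Row~A2 is the backward three-slope
family of~\cite{DRLM}, row~B3 is the reflected forward three-slope family
of~\cite{GJ03}, and row~B1 is Theorem~\ref{th:KZ}. Rows A1, B2 and C1 have two
slopes, so their extremality follows from minimality~\cite{GJ72}. The class
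studied in~\cite{MLR} is shape~B with $\ell=a$. We do not know an earlier
source for the families B5 and C2, or for B4 with $\ell\ne a$, although members
with small denominators fall within the enumeration of~\cite{KZsearch}. An
example from the four-slope family B5 takes the values
$0,1,\frac14,\frac34,\frac14,\frac34,0$ at
$0,\frac1{21},\frac2{21},\frac6{21},\frac{16}{21},\frac{20}{21},1$.
\end{remark}

\begin{proof}
Up to reflection, the type is $(1,1)$, $(1,3)$, $(3,3)$ or $(1,5)$. We obtain
minimality from Lemma~\ref{le:min} and extremality from Lemma~\ref{le:ext}. In
each case the components of intermediate slope turn out to be finite. By
Lemma~\ref{le:non}, all generic points of an extreme function must therefore be
covered. Type $(1,1)$ is immediate.

\medskip\noindent\emph{Type $(1,3)$.}
The shape is~A, and $p$ is the only convex breakpoint in $(0,1)$. If $\mu=0$,
then $b\le f$ is necessary by Observation~\ref{ob:length}. It is sufficient
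because it gives $\Phi(2p)=\Phi(T-b)=2a$, and all pieces are outer.

If $\mu>0$, the only pivot is~$0$. By Lemma~\ref{le:mid}(c), the generic points
of $M$ are covered exactly when $\mu=a/p$ and $b\ge2p$. In that case
$\Phi(2p)=2\Phi(p)$. Each $\rho\in V$ vanishes on $[0,p]$, and hence on $M$ by
Lemma~\ref{le:mid}(d). This gives A1 and~A2.

\medskip\noindent\emph{Type $(3,3)$.}
The lengths are as in shape~C, and the weights are $0,\nu,0\mid1,\mu,1$ with
$\nu>0$ and $\mu<1$. Put $c=u+k$ and $N=[u,c]$, so that $2c=f+k$. The convex
breakpoints in $(0,1)$ are $c$ and~$p$.

No link or face has regular entries in both $N$ and~$M$. Such a triple would
require $\nu=\mu$, and then $0$ is the only pivot, which rules out a link. In a
face, we could move the entry in $N$ to the left and the entry in $M$ to the
right until one of them is concave, contradicting Observation~\ref{ob:first}.

Let $\pi$ be extreme and suppose $\mu>0$. The only possible nonzero pivot for
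$M$ is~$c$, so the components in $M$ are finite by Lemma~\ref{le:mid}(a). Hence
there is a face in $M^3$, which gives $b>p>k$. By reflection, $\nu<1$ gives
$k>b$. So at most one of $N$ and $M$ is intermediate. After a reflection we may
assume $\nu=1$, which is shape~C. Observation~\ref{ob:length} gives $k\le a$.
Under this condition $\Phi(2c)=2k=2\Phi(c)$.

If $\mu=0$, then $b\le u$ is necessary. Conversely, it gives
$\Phi(2p)=\Phi(1)+\Phi(f-b)=2(k+a)=2\Phi(p)$. It also gives
$\Phi(p+c)-\Phi(p)\ge\min\{a,c-b\}\ge k=\Phi(c)$. All pieces are outer, so we
obtain~C1.

If $\mu>0$, the face in $M^3$ forces $\mu=(k+a)/p$ and $b>p$. Conversely, these
conditions give $\Phi(2p)=2\Phi(p)$ and
\[
\Phi(p+c)-\Phi(p)-\Phi(c)=\mu c-k=\frac{(a-k)(f-k)}{2p}\ge0 .
\]
So $\pi$ is minimal, and $c\in Z$ exactly when $k=a$. If $k<a$, the generic
points of $M$ are covered if and only if $b\ge2p$. If $k=a$, then $p=2c$, so the
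interval $(p,b)$ and its mirror image $(2p,p+b)$ differ by a multiple of~$c$.
A generic $x\in M$ is then covered exactly when $x+c\Z$ meets $(p,b)$. This
holds for all such $x$ if and only if $b-p\ge c$, that is, $b\ge\frac32p$. In
both cases $V=\{0\}$ as for~A2. This gives~C2.

\medskip\noindent\emph{Type $(1,5)$.}
The shape is~B, with $\lambda<1$ and $\lambda\ne\mu$. If $\lambda>\mu$,
Theorem~\ref{th:converse} gives~B1. Assume $\lambda<\mu$. The convex
breakpoints in $(0,1)$ are then $p$ and~$r$.

\smallskip\noindent\emph{Step 1: the piece $M$.}
An extreme function satisfies
\begin{equation}\label{eq:M}
\mu=1,\ b\le a\qquad\text{or}\qquad
\mu=\frac{a+\lambda\ell}{a+\ell},\ b\ge2(a+\ell).
\end{equation}
For $\mu=1$ this is Observation~\ref{ob:length}. For $\mu<1$, no other piece
has the slope of~$M$. Apply Lemma~\ref{le:mid} to the reflection, with
$m=a+\ell$ and $L=b$. Its only possible nonzero pivot is $1-p$, which exceeds
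$b$ and so is not in~$Z$. Part~(c) now gives~\eqref{eq:M}.

Assume \eqref{eq:M} from now on. Both alternatives give $\Phi(f+b)=\mu b$. As
$2r=1+f+b$, we get $\Phi(2r)=\Phi(1)+\mu b=2\Phi(r)$. So $\pi$ is minimal if
and only if
\[
D_1:=\Phi(2p)-\Phi(p)\ge a\quad\text{and}\quad D_2:=\Phi(r+p)-\Phi(r)\ge a .
\]
To prove $V=\{0\}$, it suffices to show that each $\rho\in V$ is constant
on~$I$. This is clear for $\mu=1$. For $\mu<1$, such a $\rho$ vanishes on
$[r-1,0]$, and hence on $M-1$ by the reflected Lemma~\ref{le:mid}(d).

\smallskip\noindent\emph{Step 2: $\lambda=0$.}
Now $I$ is outer, so only minimality is at issue. The condition $\ell\le f$ is
necessary, and it implies $D_2\ge a$. Starting at $p$, the function $\Phi$
first gains $a$ after a distance $\ell+a$ if $\mu=1$ and $b=a$. In the other
cases of~\eqref{eq:M} this distance is $2\ell+a$. The inequality $D_1\ge a$
says that the distance is at most $f+a$. This gives B2 and~B3.

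\smallskip\noindent\emph{Step 3: $\lambda>0$, necessity.}
Only $I$ and $I^*$ have weight $\lambda$, and their only pivot is~$0$. By
Lemma~\ref{le:tri}, each face of this slope is a triangle of size
$\delta\le\ell$ whose corner has entries in $\{p,r\}$. Put
$\eta=\min\{\ell,p\}$.

First let $\mu=1$ and $b=a$. To the right of both $p$ and $r$, the weight is
$\lambda$ over a length $\ell$ and then $1$ over a length~$a$. If $\ell\le f$,
then $D_1,D_2\ge a$ for every $\lambda\in(0,1)$. If $\ell>f$, then
$D_1=D_2=\lambda\eta+p-\eta$, and minimality means $\lambda\ge1-f/\eta$. For
fixed lengths, $\Phi$ is affine in~$\lambda$. By~\eqref{eq:pi}, the function
for $\lambda$ is thus a proper convex combination of those for
$\lambda\pm\eps$. Extremality therefore requires $\ell>f$ and
$\lambda=1-f/\eta$, which is the first case of~B4.

In the remaining cases of~\eqref{eq:M}, the point $1-b$ is interior to the last
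piece or to~$M$. A triangle with two corner entries equal to $r$ would have the
vertex $(r,r,1-b)$ with $1-b\in I\cup I^*$, so there is none. Up to order, the
corner is therefore $(p,p,p)$ or $(p,p,r)$. Such a triangle has the vertex
$(p,p,T-2p)$. The position of $T-2p$ shows that at most one of the two occurs.
One must occur, and the tightness of that vertex gives $D_1=a$.
\begin{itemize}
\item For the corner $(p,p,p)$ we have $\delta=T-3p=2\ell+b-p$, and the entries
fill $(p,p+\delta)$. The generic points of $I$ are covered if and only if
$\delta=\ell$, that is, $\ell+b=p$. Then $a=D_1=\lambda\ell+\mu b$. The second
alternative of~\eqref{eq:M} would give $\mu b\ge2a$. So $\mu=1$ and
$\lambda=(a-b)/\ell=1-f/\ell$. This is the second case of~B4.
\item For the corner $(p,p,r)$ we have $\delta=T-2p-r=\ell-p$. The covered part
of $I$ is $(p,p+\delta)\cup(q-\delta,q)$. It contains all generic points if and
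only if $\ell\ge2p$. Then $a=D_1=\lambda p$. The two alternatives
of~\eqref{eq:M} give the third case of B4, and~B5.
\end{itemize}

\smallskip\noindent\emph{Step 4: $\lambda>0$, sufficiency.}
In B4 we have $p\le\ell+b\le\ell+a$, and in B5 we have $p\le\ell$. In both,
$D_1=D_2=\lambda\eta+p-\eta=a$, so $\pi$ is minimal. The triples
$(p,p,T-2p)$ and $(r,r,1-b)$ are tight. If $\ell+b=p$ or $\ell\ge2p$, the
corresponding triangle of Step~3 has a tight vertex and is therefore a face. If
$b=a$, the same holds for the triangle with corner $(r,r,r)$ and size~$\ell$.
So one face covers all generic points of~$I$, and each $\rho\in V$ has a single
slope $\gamma$ there. Since $\rho$ vanishes on $[0,p]$, we get
$0=2\rho(p)=\rho(2p)=\gamma\eta$. By Step~1, $V=\{0\}$.
\end{proof}

\section{The limit of semialgebraic cell structure}

Let $E_n$ be the set of tuples $(f,x_1,\dots,x_{n-1},v_1,\dots,v_{n-1})$ with
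$0<f<1$ and $0<x_1<\dots<x_{n-1}<1$ for which the periodic interpolation of
$(0,0)$, the points $(x_i,v_i)$, and $(1,0)$ is extreme. A finite system of
proof cells in the sense of~\cite[Section~4]{KZ} can only describe a
semialgebraic set.

\begin{theorem}\label{th:threshold}
The set $E_n$ is semialgebraic if and only if $n\le9$.
\end{theorem}

The positive part rests on a uniform bound for the number of links needed.

\begin{proposition}\label{pr:six}
If $\pi$ is extreme and has at most eight pieces, then every generic point is
at most six links away from a directly covered point.
\end{proposition}
\begin{proof}
Let $x$ be generic and not directly covered, with slope~$t$. Let $K$ be its
component in the subgraph of points that are not directly covered. It suffices
to show $|K|\le6$, because $K$ then has a directly covered neighbor by
Lemma~\ref{le:non}.

There are at most three convex breakpoints in $(0,1)$. Suppose that $j$ pieces
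have the intermediate slope~$t$. Their $2j$ endpoints are distinct and nonzero,
and the mirror map permutes them. So $j$ of them are convex, and these are not
pivots for~$t$. Hence the set $C\subset(0,1)$ of nonzero labels of links of
slope $t$ has at most $3-j$ elements.

If $C=\emptyset$, then $|K|\le2$. If $C=\{c\}$, then $K$ is a path or a cycle
with labels alternating between $0$ and~$c$. Suppose it contains a path
$y_0y_1y_2y_3$ with labels $c,0,c$. Then $y_0+y_3+2c\equiv f$ and
$\pi(y_0)+\pi(y_3)+2\pi(c)=1$. By subadditivity $(y_0,y_3,2c)$ is tight, so it
is a link by Observation~\ref{ob:link}. Its label must be~$0$, and the path
closes to a four-cycle. Thus $|K|\le4$.

Finally, let $C=\{w_1,w_2\}$ with $w_1<w_2$. Then $j=1$, so the piece of slope
$t$ is a middle piece $P=[m,m+L]$. After a reflection, $m$ is convex.
Lemma~\ref{le:mid} gives $Z\setminus P=C$.

Suppose that $Z\cap P=\emptyset$. Then no point of $P$ is covered. We show that
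$K$ is finite, contradicting Lemma~\ref{le:non}. If $2w_1<L$, then $w_2=2w_1$,
and $K\subset(\{x,\bar x\}+w_1\Z)\cap P$. If $2w_1\ge L$, then a link with
label $w_i$ joins two points $y$ and $2m+L-w_i-y$ in the left half of~$P$.
Points in the right half have only their mirror link. So the left half of $K$
lies in one orbit of the group generated by the two maps
$y\mapsto2m+L-w_i-y$. Such an orbit is discrete, so $K$ is finite.

Hence $m<L$ and $\pi(y)=ty$ on~$P$. As $w_2<L$ and $w_2\notin P$, we have
$w_2<m$. The function $\pi(y)-ty$ vanishes at $0,w_1,w_2,m$ and increases just
to the right of the first three. So there are concave breakpoints $d_i$ with
\[
0<d_1<w_1<d_2<w_2<d_3<m<m+L .
\]
These are all eight breakpoints. Only one piece follows $P$, so $P$ is the
middle piece of $[f,1]$ and $f=d_3$. Symmetry on $[0,f]$ gives $w_1+d_2=f$.
Therefore $2w_1<m<L$, which puts $2w_1$ in $Z\setminus P$ and forces
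$w_2=2w_1$. Also $3w_1\ge m$, since otherwise $3w_1\in Z\setminus P$.

Now $K\subset\{x,\bar x\}+w_1\Z$. By Lemma~\ref{le:mid}(c), $K$ lies in
$[L,m+L)$, a half-open interval of length $m\le3w_1$. So $|K|\le6$.
\end{proof}

With ten pieces, two translations can differ by an arbitrarily small amount.
For $0<\eps<\frac14$, put $d=1+3\eps-2\eps^2$ and $e=6+\eps-d$. Let $h$
interpolate the values
\[
\setlength{\arraycolsep}{3pt}
\begin{array}{c|ccccccccccc}
X&0&\eps&1&1+\eps&1+2\eps&d&2&4+\eps&e&5-\eps&5\\ \hline
h(X)&0&1&0&1&0&1-2\eps&0&0&2\eps-1&0&-1
\end{array}
\]
and extend it by $h(X+5)=h(X)-1$. Define
\[
\pi_\eps(x)=\frac{5x+5h(5x)}{6+\eps},\qquad f=\frac{1+\eps}5 .
\]

\begin{proposition}\label{pr:ten}
For $0<\eps<\frac14$, the function $\pi_\eps$ is minimal and has ten pieces. It
is extreme if and only if $1/\eps$ is an odd integer.
\end{proposition}
\begin{proof}
We work in the coordinate $X=5x$, in which the period is~$5$. With
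$\sigma=1/\eps$ and $\tau=1/(1-\eps)$, the slopes of $h$ are
\[
\sigma,\ -\tau,\ \sigma,\ -\sigma,\ \sigma,\ -\tau,\ 0,\ -\tau,\ \sigma,\ -\sigma .
\]
The outer pieces are those with slopes $\pm\sigma$. The table gives
$h(X)+h(6+\eps-X)=0$, which is the symmetry condition.

\smallskip\noindent\emph{Minimality.}
The convex breakpoints in $(0,5)$ are $1$, $1+2\eps$, $2$ and~$e$. The function
$h$ vanishes at the first three and at their pairwise sums, which lie in
$[2,4]$. By symmetry, the inequality for a pair $(c,e)$ reads
$h(d-c)+h(c)\ge1-2\eps$. It holds with equality in all four cases, because
\begin{align*}
h(d-1)&=h(3\eps-2\eps^2)=1-2\eps,\\
h(d-1-2\eps)&=h(\eps-2\eps^2)=1-2\eps,\\
h(d-2)&=1+h(4+3\eps-2\eps^2)=1-2\eps,\\
h(d-e)&=1+h(1+5\eps-4\eps^2)=2-4\eps .
\end{align*}
The arguments in the middle column lie in $[\eps,1]$, $[0,\eps]$, $[4+\eps,e]$
and $[d,2]$, respectively. The last two inclusions use $5\eps-4\eps^2<1$.

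\smallskip\noindent\emph{Covering.}
The middle piece $P=[2,4+\eps]$ is the only piece with its slope. In
Lemma~\ref{le:mid} we have $m=2$, $L=2+\eps$ and
$Z=\{1,1+2\eps\}\cup[2,2+\eps)$. Use the coordinate $\xi=X-2\in(0,2+\eps)$.
Consider orbits under the translations by $\pm1$ and $\pm(1+2\eps)$ within this
interval. A point is covered if and only if its orbit meets
$D=(0,\eps)\cup(2,2+\eps)$. Modulo $2\eps$, the intervals $[0,\eps]$ and
$[1,1+\eps]$ are half circles. They fill the circle exactly when $1/\eps$ is an
odd integer.

Suppose they do not. Choose a generic $\xi$ whose class modulo $2\eps$ misses
both, and put $Y=(\xi+2\eps\Z)\cap(0,1+\eps)$. Then $Y\subset(\eps,1)$. From
$y\in Y$ we can move only to $y+1$, or to $(y+2\eps)+1$ if $y+2\eps<1+\eps$.
From $y+1$ we can move only to $y$, or to $y-2\eps$ if this is positive. So the
finite nonempty set $Y\cup(Y+1)$ is closed under the translations and
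misses~$D$. By Lemma~\ref{le:non}, $\pi_\eps$ is not extreme.

Now let $1/\eps$ be odd. Every generic orbit meets $(0,1)$. Adding $1+2\eps$
and then subtracting $1$ shows that it contains all points of $(0,1+\eps)$ in
some class modulo~$2\eps$. So it meets $(0,\eps)$ or $(1,1+\eps)$, and hence
meets~$D$.

\smallskip\noindent\emph{Extremality for odd $1/\eps$.}
Let $\rho\in V$. By Lemma~\ref{le:mid}(d), $\rho(X)=\gamma X$ on~$P$. By
additivity, the same formula holds at the points $1$ and $1+2\eps$ of~$Z$. But
$[1,d]$ consists of outer pieces, so $\rho$ is constant there. Thus $\gamma=0$,
and $\rho$ vanishes on $[0,\eps]$, $[1,d]$ and~$P$.

If $X,X'\in[\eps,1]$ and $X+X'\in[d,2]$, then
$h(X)+h(X')=\tau(2-X-X')=h(X+X')$. This gives a face that covers $(d,2)$ and
$(d-1,1)$. The latter interval contains the midpoint of $[\eps,1]$, again
because $5\eps-4\eps^2<1$. So the mirror links cover the rest of $(\eps,1)$.
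Hence $\rho$ is affine on $[\eps,1]$ and on $[d,2]$, and it vanishes at their
endpoints. So $\rho=0$ on $[0,4+\eps]$, and everywhere by symmetry.
\end{proof}

\begin{proof}[of Theorem~\ref{th:threshold}]
We use two facts from real algebraic geometry~\cite{BCR}. A set defined by a
first-order formula over the reals is semialgebraic. The fibers of a
semialgebraic family have a bounded number of connected components.

Let $n\le9$. A minimal function with at most $n$ pieces has at most eight. Let
$U$ be the set of points at most six links away from a directly covered point.
Both minimality and the statement ``$x\in U\cap[0,1]$'' are first-order in $x$
and the parameter tuple. So is the condition
\[
\pi\text{ is minimal and }[0,1]\setminus U\text{ has empty interior}. \tag{$*$}
\]
By Proposition~\ref{pr:six}, every extreme function satisfies~$(*)$. Under
$(*)$, the set $[0,1]\setminus U$ has at most $N$ points, for a constant $N$
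independent of the tuple. If $\pi$ is the average of two valid functions, then
Lemma~\ref{le:ext} shows that these are continuous and locally affine on~$U$.
So they have at most $N+1$ pieces. Thus $\pi$ is extreme if and only if $(*)$
holds and $\pi$ is not the average of two distinct minimal functions with at
most $N+1$ pieces. This is a first-order condition.

Let $n\ge10$. Describe $\pi_\eps$ by its breakpoints and $n-10$ further fixed
nodes in $(\frac25,\frac45)$. This tuple is a rational function of~$\eps$. By
Proposition~\ref{pr:ten}, the preimage of $E_n$ in $(0,\frac14)$ is
$\{\frac15,\frac17,\frac19,\dots\}$, which is not semialgebraic.
\end{proof}

\appendix
\section{Appendix}
\subsection{The largest number of slopes for a given number of pieces}

Basu, Conforti, Di~Summa and Paat~\cite{BCDP} constructed extreme functions
with any number of slopes, for every~$f$. Their function with $n+1$ slopes has
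$4n-2$ pieces. Continuing the pattern of row~B5 gives the optimal count, for
suitable~$f$. Some restriction on $f$ is unavoidable: B5 is the only row with
four slopes, and its conditions imply $f<\frac19$.

\begin{theorem}
For every $n\ge1$, the largest number of slopes of an extreme function with
$2n$ pieces, over all $f$, is $n+1$.
\end{theorem}
\begin{proof}
There are two middle pieces and $n-1$ mirror pairs, which gives the upper
bound.

For the construction, let $f=1/(2\cdot3^n-1)$ and $x_j=3^jf$, so that
$x_n=T/2$. Put $\Phi=0$ on $[0,f]$ and $\Phi(x)=x-f$ on $[x_0,x_1]$. Continue
continuously, making $\Phi$ on $[x_{j-1},x_j]$ a multiple of $x$ for even~$j$
and a multiple of $x-f$ for odd~$j$. Extend the weights by the mirror map and
periodicity, and define $\pi$ by~\eqref{eq:pi}. At $x_j$, $1\le j<n$, the
weight is multiplied by $1-3^{-j}$ if $j$ is odd, and divided by it if $j$ is
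even. The logarithm of the weight thus moves in alternating steps of strictly
decreasing size. So the $n$ positive weights are distinct and at most~$1$.
There are $2n$ pieces and $n+1$ slopes.

For minimality we show $\Phi(x)+\Phi(y)+\Phi(z)\le\Phi(S)$ whenever
$x,y,z\in[0,1]$ have sum $S\equiv f$. The case $S=f$ is trivial. If $S=f+2$,
subtract $1$ from each entry. We may therefore assume $S=f\pm1$, with all
entries between $0$ and~$S$. Let $H$ be the interval between $0$ and $S/2$. On
$H\setminus\{0\}$, the ratio $\Phi(x)/x$ is nondecreasing. This follows from
the definition, using $\Phi(x)=-\Phi(f-x)$ when $S<0$. Hence $\Phi$ is
superadditive within $H$, and $\Phi(x)\le x\Phi(S)/S$ on~$H$. If all three
entries lie in $H$, add up the last inequality. If $z\notin H$, then
$x+y\in H$, and $\Phi(x)+\Phi(y)\le\Phi(S-z)=\Phi(S)-\Phi(z)$. So $\Phi$ is
superadditive, and Lemma~\ref{le:min} applies.

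Let $\rho\in V$. It vanishes on $[0,x_1]$ and satisfies $\rho(f-x)=-\rho(x)$.
For $2\le j\le n$, put $P_j=[x_{j-1},x_j]$ if $j$ is even and
$P_j=f-[x_{j-1},x_j]$ if $j$ is odd. On $P_j$ the function $\Phi$ is a multiple
of~$x$, so $\rho$ is additive whenever $x,y,x+y\in P_j$. The endpoints of $P_j$
have ratio at least~$3$, so these values of $x$ and $x+y$ fill~$P_j$. The
Interval Lemma, applied as in Lemma~\ref{le:ext}(a), gives
$\rho(x)=\gamma_jx$ on~$P_j$. By induction $\rho(x_{j-1})=0$, and hence
$\gamma_j=0$. Thus $V=\{0\}$, and $\pi$ is extreme.
\end{proof}

\end{document}
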